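\documentclass[11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,natbib,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}_{\bm\lambda}}
\newcommand{\rhom}{\rho_{\mathbf m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Sampling Error for the Ordered Weber Problem]{Sampling Error and a Critical Dimension for the Ordered Weber Problem under Spatial Uncertainty}
\author{Claude}
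\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{0.88\textwidth}\small
\textsc{Abstract.} We study the sample average approximation (SAA) of the ordered Weber problem with random demands, for an arbitrary norm on $\R^d$. Blanco and Mart\'inez-Ant\'on bounded its expected optimality gap, with $m$ observations per demand, by $\Delta L/\sqrt m$. Here $L$ is a Lipschitz constant and $\Delta$ scales with the diameter $D$ of a compact search region. We show that the relevant length is the spread $\sigma$ of an individual demand. Apart from an explicit ranking term that does not involve $D$, the factor $\Delta$ is at most of order $\sigma$ for $d\le5$, $\sigma(1+\log H)$ for $d=6$, and $\sigma H^{1/2-2/(d-2)}$ for $d\ge7$, where $H=\min\{m,\log(e+D/\sigma)\}$. The region may be unbounded, and neither convexity nor uniqueness is assumed. For every $d\neq6$ we prove matching lower bounds, valid for all estimators. For $d=6$ the lower bound is $\sigma\sqrt{1+\log H}$. Hence the rate $m^{-1/2}$ holds for every norm, uniformly in the positions of the demands, if and only if $d\le5$. For $d\ge7$ the worst-case rate is $m^{-2/(d-2)}$. The main tool is an entropy theorem: on the unit ball, the translates of any norm are no more complex than the convex functions of $d-2$ variables.
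\end{minipage}
\end{center}

\section{Introduction}\label{sec:intro}

In the Weber problem, a facility is placed so that the total weighted distance to a family of demands is as small as possible. Weighting the distances by their rank gives the ordered median problems, which include the median, center and centdian criteria \citep{NP05}. When the position of a demand is uncertain, its distance is usually replaced by an expected distance \citep{CMP98}. These expectations rarely have a closed form, so one solves the problem on a sample. This is the \emph{sample average approximation} (SAA) method \citep{SDR14}, and the basic question is how much is lost by using it.

\citet{BM25} formulated the ordered problem for general demand distributions. Their finite-sample result \citep[Theorem~6]{BM25} concerns a norm-based distance and an $L$-Lipschitz objective $\rho$ with a unique minimizer. It states that an SAA solution $\hat y$, computed on a compact region $\Y_\eps$ surrounding all the demands, satisfies
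\begin{equation}\label{eq:BM}
\E\big[\rho(\hat y)-\rho^\star\big]\le\frac{\Delta_\eps L}{\sqrt{\min_i m_i}},
\end{equation}
where $m_i$ is the sample size for the $i$th demand. The factor $\Delta_\eps$ comes from the metric entropy of $\Y_\eps$, and therefore scales linearly with its diameter $D$. Thus \eqref{eq:BM} deteriorates when the demands are moved apart, although none of them becomes more uncertain. It does not even vanish for deterministic demands. One would like a bound in terms of the spread $\sigma$ of each demand around its own center.

Table~\ref{tab:review} lists the closest results. General guarantees in stochastic convex optimization also scale with the diameter. This is the case for a single expectation \citep{CLY24}, and for the stochastic gradient methods that \citet{SGGJ22} apply to convex ordered sums of expectations. Bounds without the diameter are known for special norms. For one demand and the $\ell_p$ norms with $p\in[1,2]$, \citet{CK26}, improving on \citet{CKP26}, show that $O(\epsilon^{-2})$ observations give relative error $\epsilon$ in any dimension. Their proof uses an embedding into squared Euclidean distance, which general norms do not admit. Vapnik--Chervonenkis arguments cover definable losses \citep{NWG26}, with constants that depend on how the loss is described. To our knowledge, it was not known whether the diameter can be removed for an arbitrary norm, which is the setting of \eqref{eq:BM}.

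\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.2cm}p{2.1cm}p{5.2cm}p{4.1cm}}
\toprule
\textbf{Norm}&\textbf{Objective}&\textbf{SAA error}&\textbf{Reference}\\
\midrule
$\ell_2$&One convex expectation&$LD(m^{-1/2}+d/m)$, up to logarithms&\citet{CLY24}\\
$\ell_p$, $p\in[1,2]$&One demand&Relative error $m^{-1/2}$, with constant probability&\citet{CK26}\\
Any&Ordered&$LD\,m^{-1/2}$&\citet{BM25}\\
\midrule
Any, $d\le5$&Ordered&$L\sigma\,m^{-1/2}$&Theorem~\ref{thm:main}\\
Any, $d=6$&Ordered&$L\sigma(1+\log H)\,m^{-1/2}$&Theorem~\ref{thm:main}\\
Any, $d\ge7$&Ordered&$L\sigma H^{1/2-2/(d-2)}\,m^{-1/2}$&Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\medskip
\caption{Orders of finite-sample guarantees, with $H=\min\{m,\log(e+D/\sigma)\}$. The last four rows omit factors depending on $d$, and the last three omit the ranking term of Theorem~\ref{thm:main}.}
\label{tab:review}
\end{table}

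This paper answers that question. The answer depends on the dimension and changes between $d=5$ and $d=6$.

\medskip
\paragraph{\bf Main Contributions}
\begin{enumerate}
\item We prove that, for any norm, the functions $x\mapsto\|y+x\|-\|y\|$, $y\in\R^d$, have \emph{metric entropy} $O(\eps^{-(d-2)/2}+\log(e/\eps))$ on the unit ball (Theorem~\ref{thm:entropy}).
\item We replace \eqref{eq:BM} by a bound in which the diameter \emph{disappears} for $d\le5$, and enters only through a power of its logarithm, or less, for $d\ge6$ (Theorem~\ref{thm:main}). The bound covers all nonnegative ordered weights, unbounded supports and unbounded search regions. It contains a ranking term, which we show cannot be omitted.
\item For the Euclidean norm, and more generally for norms that embed in $L_1$, we give a bound with \emph{absolute constants} (Proposition~\ref{prop:L1}).
\item For each $d\ge6$ we construct one norm for which \emph{no estimator} avoids the diameter (Theorem~\ref{thm:lower}). In the worst case over norms and ordered weights, the dependence of our bound on $\sigma$, $D$ and $m$ is optimal for every $d\ne6$. For $d=6$, a factor $\sqrt{1+\log H}$ separates the upper and lower bounds.
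\end{enumerate}

\paragraph{\bf Organization}
Section~\ref{sec:prelim} fixes the notation and states the classical tools that we use. Section~\ref{sec:entropy} contains the entropy theorem. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conc} collects the questions that remain open.

\section{Preliminaries}\label{sec:prelim}

We first describe the problem and its sampled version, and then record the auxiliary facts needed later.

Let $\|\cdot\|$ be a norm on $\R^d$, with unit ball $B$ and dual unit ball $B^*$. The Euclidean, $\ell_1$ and $\ell_\infty$ norms are written $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$. The symbols $C_d$ and $c_d$ denote positive constants that depend only on $d$, and $C$ denotes an absolute constant. Their values may change from line to line.

For $i\in[n]:=\{1,\dots,n\}$, the $i$th demand is a random vector $X_i$ in $\R^d$ with $\E\|X_i\|<\infty$ and weight $\omega_i>0$. We observe copies $X_{i1},\dots,X_{im_i}$ of $X_i$, and all the observations are independent. Fix a nonzero vector $\bm\lambda\in\R^n_+$, not necessarily monotone. For $\bm a\in\R^n$ with sorted entries $a_{(1)}\ge\dots\ge a_{(n)}$, let $\OO(\bm a):=\sum_i\lambda_ia_{(i)}$. The true and sampled objectives are
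\[
\rho(y):=\OO\Big(\big(\omega_i\,\E\|y-X_i\|\big)_{i}\Big),\qquad
\rhom(y):=\OO\Big(\Big(\frac{\omega_i}{m_i}\sum_{j=1}^{m_i}\|y-X_{ij}\|\Big)_{i}\Big).
\]
The facility is sought in a nonempty closed set $\Y\subseteq\R^d$ of diameter at most $D\in(0,\infty]$. Both objectives are continuous and coercive, so they attain their minima on $\Y$. We write $y^\star$ for a minimizer of $\rho$ on $\Y$, set $\rho^\star:=\rho(y^\star)$, and call any measurable choice $\hat y$ of a minimizer of $\rhom$ on $\Y$ an \emph{SAA solution}. The sampling error of the $i$th demand is
\[
Z_i(y):=\frac1{m_i}\sum_{j=1}^{m_i}\|y-X_{ij}\|-\E\|y-X_i\|.
\]
Products of vectors, such as $\bm\omega\bm Z(y)$, are taken coordinatewise.

\begin{definition}[Upper Ordered Sum]
For $\bm z\in\R^n$, let $\Lambda(\bm z):=\max_\pi\sum_i\lambda_{\pi(i)}z_i$, where $\pi$ ranges over the permutations of $[n]$.
\end{definition}

The function $\Lambda$ is sublinear and nondecreasing, and it equals $\OO$ when $\bm\lambda$ is nonincreasing. Let $\bar\lambda:=\frac1n\sum_i\lambda_i$ and $\bm\lambda^\circ:=(\lambda_i-\bar\lambda)_i$.

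\begin{lemma}\label{lem:owa}
For all $\bm a,\bm z\in\R^n$,
\[
\OO(\bm a+\bm z)-\OO(\bm a)\le\Lambda(\bm z)\le\bar\lambda\sum_{i}z_i+|\bm\lambda^\circ|\,|\bm z|.
\]
\end{lemma}
\begin{proof}
The map $s\mapsto\OO(\bm a+s\bm z)$ is continuous and piecewise linear, and each of its slopes has the form $\sum_i\lambda_{\pi(i)}z_i$. This gives the first inequality. The second follows from the Cauchy--Schwarz inequality.
\end{proof}

In particular, $L:=\Lambda(\bm\omega)$ is a Lipschitz constant of both $\rho$ and $\rhom$.

For a class $\F$ of functions on a set, $\NN(\F,\eps)$ is the least number of balls of radius $\eps$ in the supremum norm that cover $\F$. Throughout, $\zeta_j$ and $\zeta_{ij}$ are independent uniform signs. We use the following classical results.

\begin{enumerate}[label={\rm(T\arabic*)}]
\item\label{t:vol} A subset of a ball of radius $r$ in a $p$-dimensional normed space contains an $\eps$-net with at most $(1+2r/\eps)^p$ points.
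\item\label{t:bron} The convex $2$-Lipschitz functions on $\R^k$ that vanish at the origin, restricted to a fixed bounded set, form a class $\F$ with $\log\NN(\F,\eps)=O(\eps^{-k/2})$. The constant depends on $k$ and on the set \citep{Bro76}.
\item\label{t:chain} If $P_m$ is the empirical measure of $m$ independent observations $\xi_j$ with law $P$, then $\E\sup_{f\in\F}|(P_m-P)f|\le\frac2m\E\sup_{f\in\F}|\sum_j\zeta_jf(\xi_j)|$. If $|f|\le1$ for all $f\in\F$, then for any fixed points $x_1,\dots,x_N$ and any $\alpha\in[0,1]$,
\[
\E\sup_{f\in\F}\Big|\sum_{j=1}^N\zeta_jf(x_j)\Big|\le C\Big(\alpha N+\sqrt N\int_\alpha^1\sqrt{\log(2\NN(\F,\eps))}\,d\eps\Big).
\]
These are the symmetrization inequality and Dudley's truncated entropy bound \citep[Chapters~4 and~5]{Wai19}.
\item\label{t:ES} If $V$ is a function of independent variables and $V^{(j)}$ is obtained by resampling the $j$th of them, then $\operatorname{Var}V\le\frac12\sum_j\E(V-V^{(j)})^2$. This is the Efron--Stein inequality \citep{BLM13}.
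\item\label{t:levy} If $S_1,\dots,S_N$ are the partial sums of independent symmetric random vectors and $p$ is a seminorm, then $\E\max_jp(S_j)\le2\,\E\,p(S_N)$. This is L\'evy's inequality \citep{LT91}.
\item\label{t:TV} If two laws have $\chi^2$-divergence at most $1/(2m)$, then their $m$-fold products are within total variation distance $1/2$. This follows from Pinsker's inequality \citep[Chapter~2]{Tsy09}.
\end{enumerate}

\section{Metric Entropy of the Translates of a Norm}\label{sec:entropy}

The error $Z_i(y)$ depends only on the shape of the distance function near the $i$th demand, up to an additive constant. In this section we count the possible shapes. Define
\[
h_y(x):=\|y+x\|-\|y\|,\qquad x,y\in\R^d.
\]
Each $h_y$ is convex and $1$-Lipschitz, and for $r>0$,
\begin{equation}\label{eq:hbasic}
|h_y(x)|\le\|x\|,\qquad|h_y(x)-h_{y'}(x)|\le2\|y-y'\|,\qquad h_y(x)=r\,h_{y/r}(x/r).
\end{equation}
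Convexity alone gives the entropy exponent $d/2$. Two variables can be removed because all the functions come from the same norm.

\begin{theorem}\label{thm:entropy}
For every norm on $\R^d$, the class $\mathcal H:=\{h_y|_B:y\in\R^d\}$ satisfies
\[
\log\NN(\mathcal H,\eps)\le C_d\big(\eps^{-(d-2)/2}+\log(e/\eps)\big),\qquad0<\eps\le1.
\]
\end{theorem}
\begin{proof}
It is enough to find, for $\eps\le1/2$, a cover of radius $C_d\eps$ whose size obeys the stated bound. We call a quantity \emph{polynomial} if it is at most $(e/\eps)^{C_d}$. By John's theorem, we may choose coordinates such that $\|x\|\le|x|\le\sqrt d\,\|x\|$. Then $|g|\le1$ for $g\in B^*$.

For $g\in B^*$, let $s_y(g):=\|y\|-\ip gy\ge0$. By duality,
\begin{equation}\label{eq:dual}
h_y(x)=\max_{g\in B^*}\{\ip gx-s_y(g)\}.
\end{equation}
If $x\in B$, then $h_y(x)\ge-1$ and $\ip gx\le1$. The maximum is therefore attained in the cap
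\[
K_y:=\{g\in B^*:s_y(g)\le2\}.
\]
By \eqref{eq:hbasic} and \ref{t:vol}, the functions $h_y$ with $\|y\|\le2/\eps$ have a $2\eps$-cover of polynomial size. We call a point $y$ with $\|y\|>2/\eps$ \emph{thin} if there is $w$ with $\|w\|=1$ and $|\ip gw|\le\eps$ for all $g\in K_y$, and \emph{thick} otherwise.

\smallskip
\emph{Step 1: thin points.} Let $y$ be thin, with $w$ as above. Let $u:=y/\|y\|$, and choose $g_0\in B^*$ with $s_y(g_0)=0$. For every $g\in K_y$,
\[
|\ip{g-g_0}u|=\frac{s_y(g)}{\|y\|}\le\eps,\qquad|\ip{g-g_0}w|\le2\eps.
\]
Consider $v=\alpha u+\beta w$. Applying $g_0$ gives $|\alpha|\le\|v\|+|\beta|/2$, and the triangle inequality gives $|\beta|\le\|v\|+|\alpha|$. Hence $|\alpha|\le3\|v\|$ and $|\beta|\le4\|v\|$. Thus $V:=\operatorname{span}\{u,w\}$ has dimension two, so there are no thin points when $d=1$. Moreover,
\[
|\ip{g-g_0}v|\le11\eps\|v\|\qquad\text{for all }g\in K_y,\ v\in V.
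\]
Let $U$ be a $(d-2)\times d$ matrix whose rows are an orthonormal basis of $V^\perp$, and set
\[
\varphi(z):=\max_{g\in K_y}\{\ip{U(g-g_0)}z-s_y(g)\},\qquad z\in\R^{d-2}.
\]
This function is convex and $2$-Lipschitz for the Euclidean norm, and $\varphi(0)=0$. Every $x\in B$ can be written as $U^\top Ux+v$ with $v\in V$ and $\|v\|\le|v|\le|x|\le\sqrt d$. By \eqref{eq:dual},
\[
\big|h_y(x)-\ip{g_0}x-\varphi(Ux)\big|\le11\sqrt d\,\eps\qquad\text{for all }x\in B.
\]
The possible vectors $g_0$ and matrices $U$ have $\eps$-nets of polynomial size. By \ref{t:bron}, the possible functions $\varphi$ have an $\eps$-cover on $\{|z|\le\sqrt d\}$ of size $\exp(C_d\eps^{-(d-2)/2})$; when $d=2$, the term $\varphi(Ux)$ is absent. Combining the three gives the required cover for the thin points.

\smallskip
\emph{Step 2: thick points lie near few rays.} If $y$ is thick, then $\max_{g\in K_y}|\ip gw|\ge\eps\|w\|$ for all $w$, so $K_y$ spans $\R^d$. Choose $g_1(y),\dots,g_d(y)\in K_y$ whose determinant has the largest absolute value. By Cramer's rule, every element of $K_y$ is a linear combination of them with coefficients in $[-1,1]$. Therefore
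\begin{equation}\label{eq:frame}
\max_{l\in[d]}|\ip{g_l(y)}w|\ge\frac\eps d\|w\|\qquad\text{for all }w\in\R^d.
\end{equation}
Partition $B^*$ into polynomially many cells of diameter at most $\eps/(2d)$ in the dual norm. The \emph{type} of $y$ is the ordered list of the cells containing $g_1(y),\dots,g_d(y)$. The number of types is polynomial.

Let $y$ and $y_0$ be thick points of the same type with $\|y\|\le\|y_0\|$. Put $\tau:=\|y\|/\|y_0\|$ and $z:=y-\tau y_0$. For each $l\in[d]$,
\[
\ip{g_l(y)}z\ge(\|y\|-2)-\tau\|y_0\|=-2,\qquad
\ip{g_l(y_0)}z\le\|y\|-\tau(\|y_0\|-2)\le2.
\]
Since $g_l(y)$ and $g_l(y_0)$ lie in the same cell, $|\ip{g_l(y)}z|\le2+\frac\eps{2d}\|z\|$. Comparing with \eqref{eq:frame} gives
\begin{equation}\label{eq:ray}
\|y-\tau y_0\|\le4d/\eps.
\end{equation}

\smallskip
\emph{Step 3: few functions occur near one ray.} Let $S$ be a finite set of thick points of one type whose functions $h_y|_B$ are at pairwise distance greater than $10\eps$. Let $y_0\in S$ have the largest norm. By \eqref{eq:ray}, each $y\in S$ equals $\tau y_0+z$ with $\tau\in[0,1]$ and $\|z\|\le4d/\eps$, and then
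\begin{equation}\label{eq:shift}
h_y(x)=h_{\tau y_0}(z+x)-h_{\tau y_0}(z).
\end{equation}
Let $r:=1+4d/\eps$, and let $G\subset rB$ be an $\eps$-net of $rB$ of polynomial size. Since $s_{\tau y_0}=\tau s_{y_0}\ge0$, formula \eqref{eq:dual} shows that $\tau\mapsto h_{\tau y_0}(v)$ is nonincreasing for each $v$. For $v\in G$ its values lie in $[-r,r]$. The integer vector
\[
\big(\lfloor h_{\tau y_0}(v)/\eps\rfloor\big)_{v\in G}
\]
is thus monotone in $\tau$ in every coordinate, and it takes at most $1+(\#G)(2r/\eps+1)$ values. Two values of $\tau$ with the same vector give functions that differ by at most $3\eps$ on $rB$.

Label each $y\in S$ by this vector and by a point of $G$ within distance $\eps$ of $z$. By \eqref{eq:shift}, two points with the same label have functions that differ by at most $2(3\eps+2\eps)=10\eps$ on $B$. Hence the labels are distinct, and $\#S$ is polynomial. A maximal set $S$ provides a $10\eps$-cover for its type. Taking the union over the types completes the proof.
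\end{proof}

The exponent $(d-2)/2$ cannot be lowered for $d\ge3$. Indeed, \ref{t:bron} is sharp \citep{Bro76}, and Lemma~\ref{lem:norm} below realizes any sequence of normalized convex functions of $d-2$ variables by translates of a single norm.

\section{Sample Average Approximation: Upper Bounds}\label{sec:upper}

We now turn the entropy estimate into a guarantee for the SAA method. We treat one demand first and the ordered objective afterwards.

\subsection*{Arbitrary Norms}
For $H\ge1$, define
\[
\psi_d(H):=\begin{cases}1,&d\le5,\\1+\log H,&d=6,\\H^{\frac12-\frac2{d-2}},&d\ge7.\end{cases}
\]

\begin{definition}[Spread]\label{def:spread}
A number $\sigma_i\in[0,\infty)$ is a \emph{spread} of $X_i$ if, for some $c_i\in\R^d$,
\[
\int_0^D\sqrt{\PP(\|X_i-c_i\|>t)}\,dt\le\sigma_i.
\]
We then set $H_i:=\min\{m_i,\log(e+D/\sigma_i)\}$, with $H_i:=m_i$ if $\sigma_i=0$.
\end{definition}

The radius of a ball supporting $X_i$ is a spread. If $D<\infty$, then $D$ is always a spread. For $q>2$, Markov's inequality shows that $\frac q{q-2}(\E\|X_i-c_i\|^q)^{1/q}$, when finite, is a spread for every $D$.

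\begin{proposition}\label{prop:one}
For every $i\in[n]$,
\[
\E\sup_{y\in\Y}|Z_i(y)-Z_i(y^\star)|\le C_d\,\frac{\sigma_i\psi_d(H_i)}{\sqrt{m_i}}.
\]
\end{proposition}
\begin{proof}
We drop the index $i$ and translate so that $c=0$. If $\sigma=0$, then $X$ is deterministic and $Z=0$, so assume $\sigma>0$. Put $k:=d-2$, let $P$ be the law of $X$, and let $q_y:=h_{-y}-h_{-y^\star}$. Then $Z(y)-Z(y^\star)=(P_m-P)q_y$. For a Borel set $A$, write
\[
S(A):=\E\sup_{y\in\Y}|(P_m-P)(q_y\mathbf 1_A)|.
\]

Suppose first that $A\subseteq rB$ with $r\ge\sigma$. The class $\F:=\{h_{-y/r}|_B:y\in\Y\}$ is bounded by $1$. By \eqref{eq:hbasic} and \ref{t:vol},
\begin{equation}\label{eq:param}
\NN(\F,\eps)\le\Big(1+\frac{4D}{\sigma\eps}\Big)^d.
\end{equation}
Together with Theorem~\ref{thm:entropy}, this gives
\[
\log(2\NN(\F,\eps))\le C_d\min\{\eps^{-k/2},\log(e+D/\sigma)\}+C_d\log(e/\eps).
\]
We claim that, for $N\le m$ and a suitable $\alpha$, the entropy bound in \ref{t:chain} is at most $C_d\sqrt N\psi_d(H)$. For $d\le5$, take $\alpha=0$; the integral converges because $k/4<1$. For $d\ge6$, let $\eps_0:=H^{-2/k}$. Then
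\[
\int_{\eps_0}^1\eps^{-k/4}\,d\eps\le C_d\psi_d(H),\qquad\eps_0\sqrt H\le\psi_d(H).
\]
If $H=m$, take $\alpha=\eps_0$ and use $\alpha N\le\sqrt N\,\eps_0\sqrt H$. If $H=\log(e+D/\sigma)$, take $\alpha=0$ and bound the minimum by $H$ on $(0,\eps_0)$. This proves the claim.

Now symmetrize, condition on the sample, and apply the claim to the $N$ points $X_j/r$ with $X_j\in A$. By the scaling in \eqref{eq:hbasic} and the inequality $\E\sqrt N\le\sqrt{mP(A)}$,
\begin{equation}\label{eq:shell}
S(A)\le C_d\,r\sqrt{P(A)}\,\frac{\psi_d(H)}{\sqrt m}.
\end{equation}
If $D<\infty$, the functions $q_y/(2D)$ are bounded by $1$ on all of $\R^d$, and their covering numbers are at most $(3/\eps)^d$. The same argument with $\alpha=0$ gives, for every $A$,
\begin{equation}\label{eq:tail}
S(A)\le C\sqrt d\,D\sqrt{P(A)/m}.
\end{equation}

Partition $\R^d$ into $A_0:=\sigma B$, the shells $A_j:=\{2^{j-1}\sigma<\|x\|\le2^j\sigma\}$ for those $j\ge1$ with $2^{j-1}\sigma\le D$, and a remainder $A_\infty$. The remainder is contained in $\{\|x\|>D\}$, and is empty if $D=\infty$. Since $\PP(\|X\|>t)$ is nonincreasing in $t$,
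\[
\sum_{j\ge1}2^j\sigma\sqrt{P(A_j)}\le4\sum_{j\ge1}\int_{2^{j-2}\sigma}^{2^{j-1}\sigma}\sqrt{\PP(\|X\|>t)}\,dt\le4\sigma,
\]
where the sums run over the shells. Likewise, $D\sqrt{P(A_\infty)}\le\sigma$ when $D<\infty$. Adding \eqref{eq:shell} for $A_0$ and the shells, and \eqref{eq:tail} for $A_\infty$, proves the result.
\end{proof}

We can now state the main result. Let $v_i^2:=\frac12\E\|X_i-X_i'\|^2\in[0,\infty]$, where $X_i'$ is an independent copy of $X_i$.

\begin{theorem}\label{thm:main}
For every norm on $\R^d$, every nonzero $\bm\lambda\in\R^n_+$ and every nonempty closed set $\Y$ of diameter at most $D\in(0,\infty]$, each SAA solution satisfies
\begin{equation}\label{eq:main}
\E\big[\rho(\hat y)-\rho^\star\big]\le C_d\,\Lambda\Big(\Big(\frac{\omega_i\sigma_i\psi_d(H_i)}{\sqrt{m_i}}\Big)_i\Big)+\Gamma,
\qquad
\Gamma:=2\,|\bm\lambda^\circ|\Big(\sum_{i=1}^n\frac{\omega_i^2v_i^2}{m_i}\Big)^{1/2}.
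\end{equation}
Here $\Gamma:=0$ if $\bm\lambda$ is constant. If $\|X_i-c_i\|\le R_i$ almost surely for all $i$, then the ranking term $\Gamma$ may be replaced by
\[
6\,\E\Lambda\big((\omega_iR_i\gamma_i/\sqrt{m_i})_i\big),
\]
where $\gamma_1,\dots,\gamma_n$ are independent standard Gaussian variables.
\end{theorem}
\begin{proof}
Let $W_i:=\sup_{y\in\Y}(-Z_i(y))$. Since $\E Z_i(y^\star)=0$, Proposition~\ref{prop:one} gives
\[
\E W_i=\E\sup_{y\in\Y}\big(Z_i(y^\star)-Z_i(y)\big)\le C_d\,\sigma_i\psi_d(H_i)/\sqrt{m_i}.
\]
By the optimality of $\hat y$, Lemma~\ref{lem:owa}, and the monotonicity and sublinearity of $\Lambda$,
\begin{align*}
\rho(\hat y)-\rho^\star&\le\big[\rho(\hat y)-\rhom(\hat y)\big]+\big[\rhom(y^\star)-\rho(y^\star)\big]\\
&\le\Lambda(\bm\omega\,\E\bm W)+\Lambda\big(\bm\omega(\bm W-\E\bm W)\big)+\Lambda\big(\bm\omega\bm Z(y^\star)\big).
\end{align*}
The first summand is bounded by the first term of \eqref{eq:main}.

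Let $\bm V$ be either $\bm W-\E\bm W$ or $\bm Z(y^\star)$. Each $V_i$ is centered and depends only on the $i$th sample. Replacing one observation $x$ of that sample by $x'$ changes $V_i$ by at most $\|x-x'\|/m_i$, so \ref{t:ES} gives $\E V_i^2\le v_i^2/m_i$. By Lemma~\ref{lem:owa},
\[
\E\Lambda(\bm\omega\bm V)\le|\bm\lambda^\circ|\,\E|\bm\omega\bm V|\le\Gamma/2.
\]
This proves \eqref{eq:main}.

In the bounded case, reveal the observations one at a time. This writes $\bm V$ as a sum of martingale differences. The difference associated with $X_{ij}$ is supported on the $i$th coordinate and has absolute value at most $2R_i/m_i$. If $\xi$ is centered, $|\xi|\le b$ and $F$ is convex, then
\[
\E F(\xi)\le\E F(b\zeta_1)\le\E F\big(b\sqrt{\pi/2}\,\gamma_1\big).
\]
The first inequality bounds $F$ by its chord, and the second is Jensen's inequality given the sign of $\gamma_1$. Apply this conditionally to each difference, starting from the last. We obtain
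\[
\E\Lambda(\bm\omega\bm V)\le\sqrt{2\pi}\,\E\Lambda\big((\omega_iR_i\gamma_i/\sqrt{m_i})_i\big),
\]
and $2\sqrt{2\pi}<6$.
\end{proof}

With a common spread $\sigma$ and a common sample size $m$, the first term of \eqref{eq:main} equals $C_dL\sigma\psi_d(H)/\sqrt m$, as in Table~\ref{tab:review}. For the unrestricted problem we obtain a bound in which the positions of the demands play no role.

\begin{corollary}\label{cor:global}
Let $\Y=\R^d$, and let $m_i=m$ and $\sigma_i=\sigma$ for all $i$. Then
\[
\E\big[\rho(\hat y)-\rho^\star\big]\le\frac{3\,|\bm\lambda^\circ|\,|\bm\omega|\,\sigma}{\sqrt m}+C_dL\sigma\cdot
\begin{cases}m^{-1/2},&d\le5,\\m^{-1/2}(1+\log m),&d=6,\\m^{-2/(d-2)},&d\ge7.\end{cases}
\]
\end{corollary}
\begin{proof}
Here $D=\infty$ and $H_i=m$. Let $G(t):=\int_0^t\sqrt{\PP(\|X_i-c_i\|>s)}\,ds$. Since $G$ is concave, $tG'(t)\le G(t)$ almost everywhere. Hence $\E\|X_i-c_i\|^2=\int_0^\infty2tG'(t)^2\,dt\le\int_0^\infty2GG'\le\sigma^2$. It follows that $v_i^2\le2\sigma^2$, and Theorem~\ref{thm:main} applies.
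\end{proof}

\begin{remark}
We have not optimized $C_d$. If only \eqref{eq:param} is used in the proof of Proposition~\ref{prop:one}, then $C_d\psi_d(H_i)$ is replaced in \eqref{eq:main} by $C\sqrt{d\log(e+D/\sigma_i)}$. One may always take $\sigma_i\le D$, and then $\sigma_i\sqrt{d\log(e+D/\sigma_i)}\le C\sqrt d\,D$. The right-hand side is the order of the entropy integral of a ball of diameter $D$, so nothing is lost in high dimension either.
\end{remark}

\begin{remark}
Some ranking term is necessary. Consider the center problem $\bm\lambda=(1,0,\dots,0)$ on $\Y=[-3,4]\subset\R$ with unit weights, so that $L=1$. Let $X_n=-3$, and let $X_1,\dots,X_{n-1}$ take values in $[2,\infty)$ and have mean $3$. Then $\rho(y)\ge3+|y|$ and $\rho(0)=3$. Let $3+\theta$ be the largest of the $n-1$ sample means, each based on $m$ observations. We have $\rhom(y)\ge\max\{3+\theta-y,3+y\}$, with equality on $[-3,2]$. If $\theta\le4$, it follows that $\hat y=\theta/2$, and the gap is at least $|\theta|/2$.

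If these demands are uniform on $\{2,4\}$, the central limit theorem shows that the expected gap is at least of order $\sqrt{(\log n)/m}$ for large $m$. This agrees with the Gaussian form of the ranking term. If $n=2$ and $X_1$ has a Pareto tail of index $3/2$, the stable limit theorem gives a gap at least of order $m^{-1/3}$. Thus \eqref{eq:BM} has to be read with a constant that depends on $n$, and with a moment condition beyond the first.
\end{remark}

\subsection*{Norms that Embed in $L_1$}
Suppose now that
\begin{equation}\label{eq:L1}
\|z\|=\int|\ip uz|\,d\nu(u),\qquad z\in\R^d,
\end{equation}
for a finite measure $\nu$. This holds for the $\ell_p$ norms with $1\le p\le2$ and for every norm in the plane \citep{Bol69}. In this case the error is controlled by the errors of the sample means $\bar X_i$. For one demand, a reduction to a sample mean in a Hilbert space is due to \citet{CK26}. The device of projecting to a line and reordering the signs also appears in \citet{GYK26}. Let $\bar\Lambda(\bm z):=\max\{\Lambda(\bm z),\Lambda(-\bm z)\}$, which is a seminorm.

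\begin{proposition}\label{prop:L1}
Under \eqref{eq:L1},
\[
\E\sup_{y\in\R^d}|\rhom(y)-\rho(y)|\le8\int\E\bar\Lambda\Big(\big(\omega_i\ip u{\bar X_i-\E X_i}\big)_i\Big)\,d\nu(u).
\]
In particular, for the Euclidean norm in any dimension,
\[
\E\big[\rho(\hat y)-\rho^\star\big]\le21\,\big(\bar\lambda+|\bm\lambda^\circ|\big)\Big(\sum_{i=1}^n\frac{\omega_i^2v_i^2}{m_i}\Big)^{1/2}.
\]
\end{proposition}
\begin{proof}
Lemma~\ref{lem:owa} gives $|\rhom(y)-\rho(y)|\le\bar\Lambda(\bm\omega\bm Z(y))$. Take an independent copy $(X'_{ij})$ of the sample, and put $a_{ij}:=\ip u{X_{ij}}$ and $a'_{ij}:=\ip u{X'_{ij}}$. By Jensen's inequality, symmetry and \eqref{eq:L1}, the expected supremum is at most
\[
\int\E\sup_{s\in\R}\bar\Lambda\Big(\sum_{i,j}\zeta_{ij}\frac{\omega_i}{m_i}\big(|s-a_{ij}|-|s-a'_{ij}|\big)\bm e_i\Big)\,d\nu(u),
\]
where $\bm e_i$ is the $i$th coordinate vector. We use the identity
\[
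|s-a|-|s-a'|=(a'-a)\int_0^1\operatorname{sign}\big(s-a-\tau(a'-a)\big)\,d\tau,
\]
and move the integral in $\tau$ outside the seminorm and the supremum.

Fix $u$, $\tau$ and both samples. Let $\bm w_{ij}:=\omega_i(a'_{ij}-a_{ij})\bm e_i/m_i$, and order the pairs $(i,j)$ by the value of $a_{ij}+\tau(a'_{ij}-a_{ij})$. For each $s$, the resulting sum is an initial partial sum of the vectors $\zeta_{ij}\bm w_{ij}$ minus a final partial sum. By \ref{t:levy}, its expected supremum over $s$ is at most $4\,\E\bar\Lambda(\sum\zeta_{ij}\bm w_{ij})$. After averaging over the samples, this equals
\[
4\,\E\bar\Lambda\big((\omega_i\ip u{\bar X'_i-\bar X_i})_i\big)\le8\,\E\bar\Lambda\big((\omega_i\ip u{\bar X_i-\E X_i})_i\big),
\]
which proves the first claim.

For the Euclidean norm, $\nu$ is $\sqrt{\pi/2}$ times the standard Gaussian measure. Let $z_i:=\omega_i\ip u{\bar X_i-\E X_i}$ with $u$ standard Gaussian. Then $\E(\sum_iz_i)^2=\E|\bm z|^2=\sum_i\omega_i^2v_i^2/m_i$, and $\bar\Lambda(\bm z)\le\bar\lambda|\sum_iz_i|+|\bm\lambda^\circ||\bm z|$. The gap is at most $2\sup|\rhom-\rho|$, and $16\sqrt{\pi/2}<21$.
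\end{proof}

For the Euclidean median problem with unit weights, $v_i=v$ and $m_i=m$, this bound is $21v\sqrt{n/m}$. The corresponding bound from \eqref{eq:BM} is $\Delta_\eps n/\sqrt m$.

\section{Worst-Case Instances: Lower Bounds}\label{sec:lower}

This section shows that the factor $\psi_d$ reflects a real obstruction. An \emph{estimator} is any measurable, possibly randomized, function $\tilde y$ of the observations. It may depend on all the data of the instance except the unknown law.

For $d\le5$, the usual two-point argument suffices, and it works for every norm. Take $n=1$, $\lambda_1=\omega_1=1$, and a vector $v$ with $\|v\|=R$ and $\pm v\in\Y$. Consider the two laws on $\{v,-v\}$ that give $v$ the probabilities $\frac12\pm\delta$, where $\delta=1/(8\sqrt m)$. At every point the two objectives add up to at least $2R$, while each has minimum at most $R-2\delta R$. The two gaps therefore add up to at least $4\delta R$. The $\chi^2$-divergence is $4\delta^2/(\frac14-\delta^2)\le1/(2m)$. By \ref{t:TV}, every estimator has expected gap at least $R/(8\sqrt m)$ under one of the two laws.

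For $d\ge6$ we need a special norm. Write $k:=d-2$, $\R^d=\R^2\times\R^k$ and $Q_0:=[0,1]^k$. Call a function $f$ on $Q_0$ \emph{admissible} if it is convex and $C^1$, with $|f|\le1$ and $|\nabla f|_1\le1$. The next lemma stores admissible functions at separate directions of the plane. Assigning independent behavior to many exposed directions is an idea used by \citet{Fel16} in high dimension. Related constructions in fixed dimension are due to \citet{NT10} and \citet{TR25}.

\begin{lemma}\label{lem:norm}
Let $k\ge1$, let $f_1,f_2,\dots$ be admissible, and let $T_a\ge48a^4$ for $a\ge1$. There are a norm on $\R^2\times\R^k$ and points $y_1,y_2,\dots$ such that $\|(0,x)\|=3|x|_\infty$ for all $x$, and
\[
\|y_a-(0,x)\|=\begin{cases}T_a+f_a(x),&\text{if }x\in Q_0,\\3|x|_\infty,&\text{if }2|x|_\infty\ge T_a+2.\end{cases}
\]
\end{lemma}
\begin{proof}
Let $S_a$ be the set of pairs $(u,\alpha)$ such that $x\mapsto\ip ux+\alpha$ is the tangent affine function of $f_a$ at a point of $Q_0$. Then $|u|_1\le1$ and $|\alpha|\le2$, and $f_a$ is the maximum of these functions on $Q_0$. Let $\nu_a:=(\cos\frac1a,\sin\frac1a)$ and $y_a:=(T_a\nu_a,0)$, and define
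\[
\|(p,x)\|:=\max\Big\{3|x|_\infty,\ \sup_{a\ge1}\,\sup_{(u,\alpha)\in S_a}\Big|\Big(1+\frac\alpha{T_a}\Big)\ip{\nu_a}p-\ip ux\Big|\Big\}.
\]
This is a finite seminorm. It vanishes only if $x=0$ and $\ip{\nu_1}p=\ip{\nu_2}p=0$, so it is a norm. Clearly $\|(0,x)\|=3|x|_\infty$.

We evaluate it at $y_a-(0,x)=(T_a\nu_a,-x)$. The terms with index $a$ are $|T_a+\alpha+\ip ux|$. Their supremum is always at most $T_a+2+|x|_\infty$, and for $x\in Q_0$ it equals $T_a+f_a(x)\ge T_a-1$.

For $a'\ne a$, let $a_0:=\min\{a,a'\}$ and $\theta:=|1/a-1/a'|\in[1/(2a_0^2),1]$. Then
\[
1-\cos\theta\ge\frac{\theta^2}3\ge\frac1{12a_0^4}\ge\frac2{T_a}+\frac2{T_{a'}}.
\]
Hence the terms with index $a'$ are at most $T_a(\cos\theta+2/T_{a'})+|x|_\infty\le T_a-2+|x|_\infty$. Both cases of the formula follow.
\end{proof}

Next we need a family of admissible functions, of controlled size, in which the member with the smallest mean is hard to identify. The method is classical, and we include the proof for completeness. It combines Assouad's argument \citep[Chapter~2]{Tsy09} with, for $k=4$, a stopping rule of the kind introduced by \citet{AKT84}.

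\begin{lemma}\label{lem:family}
Let $k\ge4$, $J\ge0$ and $M:=2^{kJ}$. There is a family $\F_J$ of at most $9^M$ admissible functions with the following property. For every $m\ge M$ there are a finite set $\mathcal P$ of laws on $Q_0$ and a number
\[
W\ge\frac{c_k}{\sqrt m}\cdot\begin{cases}\sqrt{J+1},&k=4,\\M^{\frac12-\frac2k},&k\ge5,\end{cases}
\]
such that the regret $r_P(f):=Pf-\min_{f'\in\F_J}Pf'$ satisfies:
\begin{enumerate}[label={\rm(\alph*)}]
\item $r_P(f)\le2W$ for all $P\in\mathcal P$ and $f\in\F_J$;
\item for every rule that selects $\tilde f\in\F_J$ from $m$ independent observations, there is $P\in\mathcal P$ with $\E\,r_P(\tilde f)\ge7W/16$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The functions.} By \citet{Dau88}, there is a nonzero compactly supported $\phi\in C^3(\R)$ with integral zero such that the functions $\phi(2^j\cdot-l)$, $j,l\in\mathbb Z$, are pairwise orthogonal. After an integer shift, its support lies in $(0,2^r)$ for some integer $r$. Let $b(x):=c\prod_{l=1}^k\phi(2^rx_l)$, where $c>0$ is so small that $b$ and its derivatives of order at most three are bounded by $1$ in Euclidean operator norm. Put $\beta:=\int b^2\in(0,1]$.

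For a dyadic cube $Q=2^{-j}(l+[0,1)^k)\subset Q_0$ of generation $j$, let $b_Q(x):=b(2^jx-l)$. Each $b_Q$ is supported in the interior of $Q$, has integral zero, and satisfies $\int b_Q^2=\beta2^{-kj}$. These functions are pairwise orthogonal.

Let $I:=\{0,\dots,J\}$ if $k=4$ and $I:=\{J\}$ if $k\ge5$. Let $\mathcal Q$ be the set of cubes whose generation $j(Q)$ belongs to $I$, so that $\#\mathcal Q\le2M$. With $\eta:=1/(4\sqrt{k\,\#I})$, define for $t\in\{-1,0,1\}^{\mathcal Q}$
\[
\varphi_t:=\eta\sum_{Q\in\mathcal Q}4^{-j(Q)}t_Qb_Q,\qquad f_t(x):=\frac{|x|^2-\varphi_t(x)}{3k}.
\]
Let $\F_J$ consist of those $f_t$ for which $|\nabla^2\varphi_t|_{\rm op}\le2$ everywhere. They are convex. Since $|\varphi_t|\le1$ and $|\nabla\varphi_t|\le1$, they are admissible. Also $\#\F_J\le9^M$.

\smallskip
\emph{The laws.} Let $\delta_j:=2^{kj/2}/(4\sqrt m)$. Since $m\ge M$, we have $\sum_{j\le J}\delta_j\le1/3$. For $s\in\{-1,1\}^{\mathcal Q}$, let $P_s$ have the density $1+\sum_Q\delta_{j(Q)}s_Qb_Q\ge2/3$ on $Q_0$. By orthogonality,
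\begin{equation}\label{eq:linear}
P_sf_t=P_sf_0-\sum_{Q\in\mathcal Q}w_Qs_Qt_Q,\qquad w_Q:=\frac{\eta\beta}{3k}\,4^{-j(Q)}\delta_{j(Q)}2^{-kj(Q)}.
\end{equation}
Set
\[
W:=\sum_Qw_Q=\frac{\eta\beta}{12k\sqrt m}\sum_{j\in I}2^{(k/2-2)j}.
\]
This number has the stated size, and (a) follows from \eqref{eq:linear}. To prove (b), let $s$ be uniformly distributed.

\smallskip
\emph{What a rule can gain.} If $s$ and $s'$ differ only at a cube $Q$ of generation $j$, the $\chi^2$-divergence between $P_s$ and $P_{s'}$ is at most $\frac32\cdot4\delta_j^2\beta2^{-kj}\le3/(8m)$. Write $\tilde f=f_{\tilde t}$. Conditioning on the other signs and applying \ref{t:TV}, we get $\E[s_Q\tilde t_Q]\le1/2$. Therefore
\begin{equation}\label{eq:rule}
\E\sum_Qw_Qs_Q\tilde t_Q\le W/2.
\end{equation}

\smallskip
\emph{What the best function gains.} We define $t=t(s)$ one generation at a time. Let $\varphi^{<j}$ be the part of $\varphi_t$ formed by the generations below $j$. A cube $Q$ of generation $j\in I$, with center $z_Q$, is \emph{active} if $|\nabla^2\varphi^{<j}(z_Q)|_{\rm op}\le1$. Put $t_Q:=s_Q$ if $Q$ is active and $t_Q:=0$ otherwise.

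We check that $f_t\in\F_J$. Given $x\in[0,1)^k$, let $Q$ be the smallest active cube containing $x$, and let $j$ be its generation. Such a cube exists because the first generation in $I$ is active. Later generations contribute nothing to $\nabla^2\varphi_t(x)$. On $Q$, the Hessian of $\varphi^{<j}$ is Lipschitz with constant $\eta\sum_{0\le i<j}2^i\le\eta2^j$. Hence $|\nabla^2\varphi_t(x)|_{\rm op}\le1+\eta\sqrt k/2+\eta\le2$.

Whether a cube is active depends only on the signs of earlier generations. For fixed $z$, the matrix $\nabla^2\varphi^{<j}(z)$ is therefore a sum of at most $\#I$ martingale differences, each of Frobenius norm at most $\eta\sqrt k$. Its expected squared Frobenius norm is at most $k\eta^2\,\#I=1/16$. By Markov's inequality, each cube is active with probability at least $15/16$. Thus $\E\sum_Qw_Qs_Qt_Q\ge15W/16$.

Together with \eqref{eq:linear} and \eqref{eq:rule}, this shows that the expected regret, averaged over $s$, is at least $7W/16$.
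\end{proof}

We now combine the two lemmas. Let $\psi_6^-:=\sqrt{\psi_6}$, and let $\psi_d^-:=\psi_d$ for $d\ge7$.

\begin{theorem}\label{thm:lower}
For every $d\ge6$ there is a norm on $\R^d$ with the following property. Let $R>0$, $m\ge C_d$ and $D\in[C_dR,\infty]$. Put $H:=\min\{m,\log(e+D/R)\}$ and $\Y:=\{y:\|y\|\le D/2\}$. In both parts below, all demands lie in $\Y$, and the only random one is $X_1$, with $\|X_1\|\le R$, $\omega_1=1$ and $m_1=m$.
\begin{enumerate}
\item There are $n$ and deterministic demands $X_2,\dots,X_n$ of weight $1/4$ such that, for $\bm\lambda=(1,0,\dots,0,4,0)$ and every estimator $\tilde y$, some law of $X_1$ gives
\[
\E\big[\rho(\tilde y)-\rho^\star\big]\ge c_d\,\frac{R\,\psi^-_d(H)}{\sqrt m}.
\]
\item There is a center problem with three demands, that is, $\bm\lambda=(1,0,0)$, for which some SAA solution obeys the same lower bound.
\end{enumerate}
\end{theorem}
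\begin{proof}
List the families $\F_0,\F_1,\dots$ of Lemma~\ref{lem:family} one after another as $f_1,f_2,\dots$. An index $a$ in the block of $\F_J$ is at most $2\cdot9^M$, where $M=2^{kJ}$. Hence $48a^4\le e^{16M}$, and we may take $T_a:=e^{16M}$ throughout that block. Lemma~\ref{lem:norm} then provides a norm that depends only on $d$.

By scaling, assume $R=3$. Taking $C_d$ large makes $H$ as large as we need. Let $J$ be the largest integer with $17M\le H$. Then $M\le m$ and $M>H/(17\cdot2^k)$, so Lemma~\ref{lem:family} gives
\[
W\ge c_d\,\psi_d^-(H)/\sqrt m.
\]
Let $T:=e^{16M}$, and let $A$ be the set of indices in the block of $\F_J$. Since $D\ge3(e^{17M}-e)\ge6T$, the set $\Y$ contains the ball of radius $3T$. In particular, it contains $y_a$ for $a\in A$, because $\|y_a\|=T+f_a(0)\le T+1$. Let $X_1:=(0,\xi)$, where $\xi$ has a law $P\in\mathcal P$. Then $\|X_1\|\le3$. The function $F(y):=\E\|y-X_1\|$ is $1$-Lipschitz, and
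\[
F(y_a)=T+Pf_a,\qquad a\in A.
\]

\begin{enumerate}
\item Place two deterministic demands of weight $1/4$ at each $y_a$, $a\in A$, so that $n=1+2\,\#A$. Given $y\in\R^d$, let $a(y)\in A$ be the smallest index of a nearest such point. The largest weighted cost at $y$ is at least $F(y)$. All the costs except possibly $F(y)$ are at least $\frac14\|y-y_{a(y)}\|$, so the second smallest is also at least this number. Hence
\[
\rho(y)\ge F(y)+\|y-y_{a(y)}\|\ge F(y_{a(y)}).
\]
At $y=y_a$, two costs vanish, and each deterministic cost is at most $(T+1)/2\le F(y_a)$. Thus $\rho(y_a)=F(y_a)$. It follows that $\rho^\star=T+\min_{a\in A}Pf_a$ and
\[
\rho(\tilde y)-\rho^\star\ge r_P(f_{a(\tilde y)}).
\]
The map $a(\cdot)$ does not depend on $P$, so Lemma~\ref{lem:family}(b) proves the claim.

\item Let $\hat a$ be the smallest index in $A$ that minimizes the empirical mean $P_mf_a$. By Lemma~\ref{lem:family}(b), we may fix $P\in\mathcal P$ with $\E\,r_P(f_{\hat a})\ge7W/16$. Let $a^\star\in A$ minimize $Pf_a$, and put
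\[
\ell:=T+Pf_{a^\star}+4/\sqrt m\in[T-1,T+5].
\]
Let $X_2$ and $X_3$ be the points $(0,\pm\frac{2\ell}3e_1)$, where $e_1$ is the first coordinate vector of $\R^k$, each with weight $1/2$. They have norm $2\ell\le3T$. Since $\|X_2-X_3\|=4\ell$, both $\rho$ and $\rhom$ are at least $\ell$ everywhere. Both equal $\ell$ at the origin, so $\rho^\star=\min\rhom=\ell$. As $4\ell/3\ge T+2$, Lemma~\ref{lem:norm} gives, for $a\in A$,
\[
\rho(y_a)=\max\{\ell,\,T+Pf_a\},\qquad\rhom(y_a)=\max\{\ell,\,T+P_mf_a\}.
\]
By Chebyshev's inequality, the event $E:=\{P_mf_{a^\star}\le Pf_{a^\star}+4/\sqrt m\}$ has probability at least $15/16$. On $E$ we have $\rhom(y_{\hat a})=\ell$. Define an SAA solution by $\hat y:=y_{\hat a}$ on $E$ and $\hat y:=0$ elsewhere. Using Lemma~\ref{lem:family}(a),
\[
\E\big[\rho(\hat y)-\rho^\star\big]\ge\E\big[r_P(f_{\hat a})\mathbf 1_E\big]-\frac4{\sqrt m}\ge\frac{7W}{16}-\frac{2W}{16}-\frac4{\sqrt m}.
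\]
This is at least $W/4$ once $W\sqrt m\ge64$, which holds for large $H$.\qedhere
\end{enumerate}
\end{proof}

On these instances Theorem~\ref{thm:main} applies with $\sigma_1=R$, $v_1\le\sqrt2R$, and $\sigma_i=v_i=0$ for $i\ge2$. Since $|\bm\lambda^\circ|\le\sqrt{17}$, it gives the upper bound $C_dR\psi_d(H)/\sqrt m$, whatever the value of $n$. For $d\ge7$, the SAA method is therefore minimax optimal on the instances of part (1), up to a factor depending on $d$. Taking $D=\infty$ shows that the exponent $2/(d-2)$ in Corollary~\ref{cor:global} is exact.

\begin{remark}
The norm in Theorem~\ref{thm:lower} is fixed, but the instance depends on $m$ and $D$. This cannot be avoided, since a fixed instance with finite $D$ and finite second moments has error $O(m^{-1/2})$ by Theorem~\ref{thm:main}. Part (1) uses a nonconvex ordered objective and many deterministic demands. Part (2) is convex and has three demands, but it concerns an unfavorable choice among several SAA minimizers.
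\end{remark}

\section{Conclusions}\label{sec:conc}

The sampling error of the ordered Weber problem is governed by the spread of the individual demands. Up to dimension five, which includes the planar and spatial models used in practice, the size of the search region is irrelevant for every norm. From dimension six on, it matters in the worst case, but only through a slowly growing function of $\log(D/\sigma)$. The threshold appears because the translates of a norm have the entropy of convex functions of $d-2$ variables, and the entropy integral of these functions converges exactly when $d-2<4$.

Three questions are left open. For $d=6$, our bounds place the optimal factor between $\sqrt{1+\log H}$ and $1+\log H$ without determining it. For general norms, we have not found the best dependence of the first term of \eqref{eq:main} on $d$ and $\bm\lambda$. Finally, our sample sizes are fixed in advance, and it would be useful to have similar guarantees for the adaptive sampling rule of \citet{BM25}.

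\end{document}
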